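# Annealing for Markov Chain Instability: Sharp Growth Rates with Unbounded Increments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the simulated annealing search of Mandjes, Patch and Walton for unstable members of a parametrized family of Markov chains. Their dichotomy theorem assumes bounded increments. We assume only that the increments are dominated by an integrable random variable, and we determine how fast the search grows. Under uniformly negative drift, its level after simulation time $T$ is $o(T^{1/q})$ if the dominating variable has a finite moment of order $q\ge1$, and $O(\log T)$ if it has an exponential moment. These orders are sharp. If each parameter has an asymptotic drift, the global search has an explicit growth exponent per iteration, which is positive exactly when the parameters with positive drift have positive measure. This allows critical parameters and needs no uniformity of the drift in the parameter.

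The unstable half of the earlier theorem asserts that level divided by time has a positive lower limit. We show that this fails for the global search whenever parameters with nonpositive drift also have positive measure, and we prove statements that replace it. We then give a pooled search whose statistic has a positive lower limit for any simulator that grows linearly with positive probability, with no drift, Markov or moment assumption. Under a tail condition, this statistic converges to the largest growth rate in the family.

## 1. Introduction

Before the performance of a queueing model can be evaluated, one has to know whether it is stable. Subcritical load at every station does not guarantee this, as the network of Rybko and Stolyar [16] and the further examples surveyed by Bramson [2] show. Lyapunov functions [14] and fluid limits [3] settle many particular models, but they require a new construction for each. For some classes of chains the question is even undecidable [8].

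Simulation is a natural alternative. Wieland, Pasupathy and Schmeiser [20] use it to check a single network. Leahu, Mandjes and Oprescu [12] locate stability thresholds under monotonicity conditions. Recent work on sequential testing with Markovian data [17] concerns the transition matrix of one ergodic chain. To our knowledge, the strongest general result on *sets* of parameters is that of Mandjes, Patch and Walton [13], and our aim is to improve it.

Their setting is a family $(X^{(\lambda)}:\lambda\in\mathcal L)$ of Markov chains and a function $f$ measuring the size of a state. Their global search is a form of simulated annealing [10]. From a state $x$, it draws a parameter from a distribution $\pi$ and simulates the corresponding chain for about $cf(x)$ steps. It moves to the endpoint $y$ with probability
$$\min\{1,e^{\eta(f(y)-f(x))}\}.\tag{1.1}$$
There is also a local version, which compares two neighboring parameters. Write $Y_k$ for the state after $k$ iterations and $T_k$ for the simulation time used. Under bounded increments and strict drift conditions, Theorems 3.4 and 3.5 of [13] assert that almost surely
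$$\lim_{k\to\infty} f(Y_k)/T_k=0\quad\text{if }\mathcal L\text{ is stable},\tag{1.2}$$
$$\liminf_{k\to\infty} f(Y_k)/T_k>0\quad\text{if }\mathcal L\text{ is unstable}.\tag{1.3}$$
Our comparisons and statement numbers refer to the arXiv version of [13]. That paper leaves open the removal of the bounded increments and of the Markov assumption.

Our first contribution replaces bounded increments by increments dominated by an integrable variable $\xi$. We prove (1.2) for both searches under this condition, even when the uniform upper bound on the drift is zero. When that bound is negative, we obtain $f(Y_k)=o(T_k^{1/q})$ if $\mathbb E\xi^q<\infty$, and $f(Y_k)=O(\log k)$ if $\xi$ has an exponential moment. The latter case includes the setting of [13].

Our second contribution is an exact dichotomy for the global search. If each parameter has an asymptotic drift, with positive part $v(\lambda)$, then almost surely
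$$\lim_{k\to\infty}\frac{\log(1+f(Y_k))}{k}=\int_{\mathcal L}\log(1+cv(\lambda))\,\pi(d\lambda).\tag{1.4}$$
Without that assumption, we bound the exponent above and below.

The change of statistic in (1.4) is needed, because (1.3) is false for the global search when parameters with nonpositive drift have positive measure. Arbitrarily long strings of such proposals occur, and during them $T_k$ grows while $f(Y_k)$ hardly moves. We prove that (1.3) holds with an upper limit in place of the lower one. We also prove (1.3) itself for the local search on finite parameter sets with strict drifts, again with integrable $\xi$.

Our third contribution is a search over a growing pool of runs, whose statistic is the sum of their record levels divided by time. It satisfies the analogues of (1.2) and (1.3) under the hypotheses of [13]. Its lower bound needs no Lyapunov function, Markov property or moment, and does not deteriorate as the unstable set shrinks. The design borrows optimistic indices [11] and a growing set of arms [1, 19] from bandit theory.

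The annealing proofs rest on two observations. First, all simulated transitions can be joined into one martingale, whose fluctuations over all time windows obey a bound of Erdős–Rényi type [6]. Second, the global search is itself a chain with dominated increments for the function $\log(1+f)$, so the same estimates apply to it.

Section 2 fixes the framework, and Section 3 states the algorithms, theorems and tests. Section 4 contains the proofs. Section 5 gives five analytical examples, including those that establish sharpness, and Section 6 concludes.

## 2. Framework

Let $\mathcal X$ be countably infinite, and let $f:\mathcal X\to[0,\infty)$ have finite sublevel sets. We write $x\to\infty$ for $f(x)\to\infty$, and $[z]_+=\max\{z,0\}$. The parameter set is a probability space $(\mathcal L,\pi)$, with $\pi$ uniform if $\mathcal L$ is finite. The chain $X^{(\lambda)}$ has a transition matrix $P_\lambda$ that is measurable in $\lambda$ and irreducible for almost every $\lambda$. Its law from $x$ is $\mathbb P^\lambda_x$.

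The following assumption is in force unless we say otherwise.

**Assumption 2.1.** There is a random variable $\xi\ge0$ with $\mu=\mathbb E\xi<\infty$ such that, for all $x$, $\lambda$ and $u$,
$$\mathbb P_x^\lambda\big(|f(X_1)-f(x)|>u\big)\le\mathbb P(\xi>u).$$

For integers $\sigma\ge1$, let $\psi_\sigma(x,\lambda)=\sigma^{-1}\mathbb E^\lambda_x[f(X_\sigma)-f(x)]\in[-\mu,\mu]$. The lower and upper drifts of a parameter are
$$\underline v(\lambda)=\sup_\sigma\liminf_{x\to\infty}\psi_\sigma(x,\lambda),\qquad \overline v(\lambda)=\inf_\sigma\limsup_{x\to\infty}\psi_\sigma(x,\lambda).$$
The uniform upper drift of the family is
$$v_{\mathcal L}=\inf_\sigma\limsup_{x\to\infty}\sup_{\lambda}\psi_\sigma(x,\lambda).$$

**Definition 2.2.** The set $\mathcal L$ is

- *uniformly stable* if $v_{\mathcal L}<0$;
- *weakly stable* if $\overline v\le0$ almost everywhere;
- *unstable* if $\pi(\underline v>0)>0$;
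- *regular* if $[\underline v]_+=[\overline v]_+$ almost everywhere, in which case $v$ denotes the common value.

In [13], $\xi$ is a constant. A set that is stable in the sense of [13, Definition 2.1] is uniformly stable, and a set that is unstable in that sense is unstable here. Weak stability also admits zero drift, and it lets the level at which the drift takes effect depend arbitrarily on $\lambda$. Every regular set is either weakly stable or unstable.

## 3. Implementation and main results

### 3.1. Algorithms

Fix $c,d,\eta>0$ and an initial pair $(Y_0,\Lambda_0)$. Put
$$\tau(x)=\lceil cf(x)+d\rceil,\qquad\tau_k=\tau(Y_k),\qquad T_k=\sum_{j<k}\tau_j.$$
The first two algorithms are those of [13], with the rounding made explicit. We write $\mathcal F_k$ for the history of the first $k$ iterations.

**Algorithm 3.1 (global search).** Given $(Y_k,\Lambda_k)=(x,\lambda)$:

1. Draw $\gamma$ from $\pi$.
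2. Run $X^{(\gamma)}$ from $x$ for $\tau(x)$ steps, ending at $y$.
3. Move to $(y,\gamma)$ with probability (1.1). Otherwise stay at $(x,\lambda)$.

**Algorithm 3.2 (local search).** Given $(Y_k,\Lambda_k)=(x,\lambda)$:

1. Draw $\gamma$ uniformly from a neighborhood $\mathcal B_\lambda\subset\mathcal L$.
2. Run $X^{(\lambda)}$ and $X^{(\gamma)}$ independently from $x$ for $\tau(x)$ steps, ending at $x'$ and $y$.
3. Move to $(y,\gamma)$ with probability $\min\{1,e^{\eta(f(y)-f(x'))}\}$. Otherwise move to $(x',\lambda)$.

The third algorithm uses independent copies of a nonnegative *score process* $(Z_n)_{n\ge0}$. The *default score* is $Z_n=f(X_n^{(\gamma)})$, where each copy draws its own $\gamma$ from $\pi$ and starts at a fixed state $x_0$. Let $H_n=\max_{j\le n}Z_j$, and let $H^i_n$ be this record for copy $i$.

Choose integer opening times $1=t_1<t_2<\cdots$ with $t_i/i$ nondecreasing and unbounded, and put $m(t)=\max\{i:t_i\le t\}$. Choose a positive nondecreasing function $b(t)\to\infty$ with $m(t)b(t)=o(t)$. One such choice is $t_i=2^{i-1}$ and $b(t)=\sqrt t$.

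**Algorithm 3.3 (pool search).** Start with $n_i=0$ for all $i$. At step $t=1,2,\dots$:

1. Select the first $i\le m(t)$ that maximizes $(H^i_{n_i}+b(t))/(n_i+1)$.
2. Simulate one more step of copy $i$, and increase $n_i$ by one.
3. Report $F_t=\sum_{i\le m(t)}H^i_{n_i}$.

### 3.2. Main results

We begin with the stable regime.

**Theorem 3.4.** *For both the global and the local search, the following hold almost surely.*

*(i) $\limsup_k f(Y_k)/T_k\le[v_{\mathcal L}]_+$. In particular, (1.2) holds whenever $v_{\mathcal L}\le0$.*

*(ii) If $\mathcal L$ is uniformly stable and $\mathbb E\xi^q<\infty$ for some $q>1$, then $f(Y_k)=o(T_k^{1/q})$ and $f(Y_k)=o(k^{1/(q-1)})$.*

*(iii) If $\mathcal L$ is uniformly stable and $\mathbb Ee^{\theta\xi}<\infty$ for some $\theta>0$, then $f(Y_k)=O(\log k)$.*

Section 5.2 shows that the moment in (ii) is needed and that the order in (iii) is attained. Section 5.3 shows that a uniform bound on first moments cannot replace Assumption 2.1.

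**Theorem 3.5.** *For the global search, almost surely,*
$$\int\log(1+c[\underline v]_+)\,d\pi\le\liminf_{k\to\infty}\frac{\log(1+f(Y_k))}k\le\limsup_{k\to\infty}\frac{\log(1+f(Y_k))}k\le\int\log(1+c[\overline v]_+)\,d\pi.$$
*Thus $f(Y_k)$ grows subexponentially if $\mathcal L$ is weakly stable and exponentially if $\mathcal L$ is unstable. If $\mathcal L$ is regular, (1.4) holds.*

The next theorem describes the statistic used in [13].

**Theorem 3.6.** *Let $\mathcal L$ be unstable, and run the global search.*

*(i) Almost surely $\limsup_k f(Y_k)/T_k\ge\operatorname{ess\,sup}\underline v>0$. Moreover, the sequence $T_k/(1+f(Y_k))$ is tight.*

*(ii) Almost surely $\liminf_k f(Y_k)/T_k\le\operatorname{ess\,inf}[\overline v]_+$. In particular, this lower limit is zero if $\pi(\overline v\le0)>0$.*

*(iii) If $\mathcal L$ is regular and $\gamma_1,\gamma_2,\dots$ are independent with law $\pi$, then $f(Y_k)/T_k$ converges in distribution to*
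$$\Big(c\sum_{n\ge1}\prod_{i=1}^n\frac1{1+cv(\gamma_i)}\Big)^{-1}.$$

Part (ii) contradicts (1.3), and Section 5.1 gives an explicit instance. The gap in the earlier proof is in [13, Lemma 4.5], where the Azuma–Hoeffding inequality is applied to the increment of a whole iteration. That increment is a mixture over the proposed parameter, so its fluctuations can be of order $\tau$ rather than $\sqrt\tau$.

The local search retains a successful parameter, and for it (1.3) survives. We do not need the holding state required in [13, Assumption 3.3].

**Theorem 3.7.** *Suppose that $\mathcal L$ is finite, that $\lambda\in\mathcal B_\lambda$ for all $\lambda$, and that each parameter can be reached from any other through successive neighborhoods. Suppose also that each $\lambda$ has $\overline v(\lambda)<0$ or $\underline v(\lambda)>0$. If $\mathcal L$ is unstable, the local search almost surely satisfies*
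$$\liminf_{k\to\infty}\frac{f(Y_k)}{T_k}>0\qquad\text{and}\qquad\liminf_{k\to\infty}\frac{\log(1+f(Y_k))}k>0.$$

For the pool search, define $V=\liminf_nH_n/n$ and $M_a=\sup_n(Z_n-an)$ for $a\ge0$.

**Theorem 3.8.** *Parts (i) and (ii) hold for every nonnegative score process, without the assumptions of Section 2.*

*(i) Almost surely $\liminf_tF_t/t\ge\operatorname{ess\,sup}V$.*

*(ii) If*
$$\sum_i\mathbb P(M_a\ge t_i)<\infty,\tag{3.1}$$
*then almost surely $\limsup_tF_t/t\le a$. This remains true for any other rule of selection among the open copies.*

*(iii) In the setting of Section 2 with the default score, $\operatorname{ess\,sup}V\ge\operatorname{ess\,sup}\underline v$. If also $\mathbb E\xi^q<\infty$ for some $q>1$ and $t_i=2^{i-1}$, then (3.1) holds for every $a>[v_{\mathcal L}]_+$.*

Hence, if (3.1) holds for all $a>\operatorname{ess\,sup}V$, then $F_t/t$ converges to $\operatorname{ess\,sup}V$, and no selection rule on the same pool does better. Under the hypotheses of [13] and with $t_i=2^{i-1}$, the limit is zero for stable sets and the lower limit is positive for unstable ones.

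### 3.3. A test for instability

The growth rates yield two tests. The first needs none of the drift constants. The second is a test of power one in the sense of Robbins [15]. Its explicit threshold replaces the simulated quantiles of [13] and is valid at all iterations simultaneously.

**Proposition 3.9.** *Run the global search, or the local search under the structural assumptions of Theorem 3.7.*

*(i) Let $\mathbb E\xi^q<\infty$ for some $q>1$, and let $\mathcal L$ be either uniformly stable or unstable. The rule that declares instability at iteration $k$ exactly when $\log(1+f(Y_k))>\sqrt k$ almost surely errs only finitely often.*

*(ii) Let $\xi$ be a constant $\phi$. Fix $\delta,\kappa>0$, an integer $\sigma\ge1$ and $\alpha\in(0,1)$. Put $\beta=\min\{1,c\delta/2\}$ and*
$$u_k=\max\Big\{f(Y_0),\ \frac1\beta\Big(\kappa+\sigma\phi+\frac\delta2+\frac{\sigma^2\phi^2}{\delta}\log\frac{8(T_k+1)^2}{\alpha}\Big)\Big\}.$$
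*If $\psi_\sigma(x,\lambda)\le-\delta$ for all $\lambda$ whenever $f(x)\ge\kappa$, then $\mathbb P(f(Y_k)>u_k\text{ for some }k)\le\alpha$. If $\mathcal L$ is unstable, this probability is one.*

Any test with finitely many errors needs some uniformity on the stable side. To see this, define a *threshold family* on $\mathbb Z_+$, with $f(x)=x$ and $\pi$ uniform on $(0,1]$, from a measurable function $\kappa(\lambda)\le\infty$. The chain steps up with probability $3/4$ below $\kappa(\lambda)$ and with probability $1/4$ elsewhere. Otherwise it steps down, or stays put if it is at $0$.

**Proposition 3.10.** *Consider a procedure that issues a sequence of verdicts, each after finitely many simulated transitions from states and parameters of its choice. Suppose that on every threshold family with $\pi(\kappa=\infty)>0$, its verdicts are almost surely eventually "unstable". Then there is a threshold family of positive recurrent chains on which it almost surely says "unstable" infinitely often.*

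Applied to the rule $F_t>t/4$, this shows that (3.1) cannot be replaced by the condition $M_a<\infty$ almost surely.

## 4. Proofs

### 4.1. Stable parameter set

We first state a bound on the fluctuations of a martingale over all windows; its proof is in the appendix. We then turn it into pathwise bounds for one run and deduce Theorem 3.4.

Let $(D_t)_{t\ge1}$ be adapted to $(\mathcal G_t)$. Suppose $\mathbb P(|D_t|>u\mid\mathcal G_{t-1})\le\mathbb P(\zeta>u)$ for all $t$ and $u$, where $\mathbb E\zeta<\infty$. Fix $\epsilon>0$, and set $N_t=\sum_{s\le t}(D_s-\mathbb E[D_s\mid\mathcal G_{s-1}])$ and
$$K_n=\max_{0\le t\le n}(|N_t|-\epsilon t),\qquad K=\sup_nK_n,\qquad\Omega(t)=\max_{0\le r\le s\le t}\big(|N_s-N_r|-\epsilon(s-r)\big).$$

**Lemma 4.1.** *The rates and constants in (i) and (iii) depend only on $\epsilon$, $q$ and the law of $\zeta$.*

*(i) $\mathbb P(K>u)\to0$ as $u\to\infty$, and $\mathbb E\Omega(t)=o(t)$.*

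*(ii) If $\mathbb E\zeta^q<\infty$ with $q\ge1$, then $\Omega(t)=o(t^{1/q})$ almost surely. If $\zeta$ has an exponential moment, then $\Omega(t)=O(\log t)$ almost surely.*

*(iii) If $\mathbb E\zeta^q<\infty$ with $q>1$, then $\mathbb P(\sup_t(\Omega(t)-\epsilon t)>u)=O(u^{1-q})$.*

*(iv) If $|D_t|\le\Phi$ for all $t$, then for every $r$ and $u\ge0$,*
$$\mathbb P\Big(\sup_{s\ge r}\big(|N_s-N_r|-\epsilon(s-r)\big)>u\Big)\le2e^{-2\epsilon u/\Phi^2}.$$

A standard averaging converts a $\sigma$-step drift into a one-step drift. The function $g_\lambda=\sigma^{-1}\sum_{j=0}^{\sigma-1}P_\lambda^jf$ satisfies
$$|g_\lambda-f|\le(\sigma-1)\mu/2,\qquad P_\lambda g_\lambda-g_\lambda=\psi_\sigma(\cdot,\lambda).\tag{4.1}$$
For a run of $X^{(\lambda)}$ we take $D_t=g_\lambda(X_t)-g_\lambda(X_{t-1})$. Lemma 4.1 then applies with $\zeta=\xi+(\sigma-1)\mu$. Given $\kappa>0$, write $C=\kappa+\sigma\mu+\epsilon$.

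**Lemma 4.2.** *(i) If $\psi_\sigma(\cdot,\lambda)\le a$ on $\{f\ge\kappa\}$, then*
$$f(X_n)\le[f(X_0)+(a+\epsilon)n]_++\Omega(n)+C.$$
*(ii) If $\psi_\sigma(\cdot,\lambda)\ge a\ge\epsilon$ on $\{f\ge\kappa\}$, then on the event $\{K_n\le f(X_0)-C\}$,*
$$f(X_n)\ge f(X_0)+(a-\epsilon)n-K_n-\sigma\mu.$$

*Proof.* (i) If $f(X_t)\ge\kappa$ for all $t<n$, then $g_\lambda(X_n)-g_\lambda(X_0)\le(a+\epsilon)n+\Omega(n)$, and (4.1) gives the bound. Otherwise let $r<n$ be the last time with $f(X_r)<\kappa$. Then
$$g_\lambda(X_n)-g_\lambda(X_r)\le\mu+a(n-r-1)+\epsilon(n-r)+\Omega(n).$$
Hence $f(X_n)\le[a+\epsilon]_+n+\Omega(n)+C$, which also gives the bound.

(ii) Suppose $t\le n$ and $f(X_s)\ge\kappa$ for all $s<t$. Then $g_\lambda(X_t)-g_\lambda(X_0)\ge(a-\epsilon)t-K_n$, so
$$f(X_t)\ge f(X_0)+(a-\epsilon)t-K_n-\sigma\mu\ge\kappa.$$
Induction on $t$ completes the proof. ∎

*Proof of Theorem 3.4.* List all simulated transitions in order, placing the two runs of a local iteration one after the other. Let $D_t$ be the increment of $g_\lambda$ over the $t$th transition, where $\lambda$ is the parameter being simulated. Let $\mathcal G_{t-1}$ contain everything preceding that transition, including its parameter and starting state.

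Lemma 4.1 applies to this *joined sequence*. Each run in the first $k$ iterations is a window of $[0,2T_k]$. Its error term in Lemma 4.2(i) is therefore at most
$$R_k=\Omega(2T_k)+C.$$
Since $T_k\ge k$, Lemma 4.1(ii) gives $R_k=o(T_k)$ almost surely.

(i) Put $a=[v_{\mathcal L}]_++\epsilon$. Choose $\sigma$ and $\kappa$ with $\psi_\sigma\le a$ on $\{f\ge\kappa\}\times\mathcal L$. The state $Y_{k+1}$ is either $Y_k$ or the endpoint of a run, so
$$f(Y_{k+1})\le f(Y_k)+(a+\epsilon)\tau_k+R_{k+1}.$$
Let $k$ be large. If $f(Y_k)\ge aT_k$, then $T_{k+1}\le(1+1/(ca))\tau_k$, and hence $R_{k+1}\le\epsilon\tau_k$. If $f(Y_k)<aT_k$, then $f(Y_{k+1})\le(a+2\epsilon)T_{k+1}$. Thus $[f(Y_k)-(a+2\epsilon)T_k]_+$ is eventually nonincreasing. Divide by $T_k$ and let $\epsilon\downarrow0$.

(ii), (iii) Choose $\delta>0$, $\sigma$ and $\kappa$ with $\psi_\sigma\le-\delta$ on $\{f\ge\kappa\}\times\mathcal L$. Take $\epsilon=\delta/2$ and $\beta=\min\{1,c\delta/2\}$. As $\tau_k\ge cf(Y_k)$, every run in iteration $k+1$ ends at a level of at most
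$$(1-\beta)f(Y_k)+R_{k+1}.\tag{4.2}$$
Since $R_k$ is nondecreasing, induction gives
$$\max_{j\le k}f(Y_j)\le\max\{f(Y_0),R_k/\beta\}.\tag{4.3}$$
In case (ii) the right side is $o(T_k^{1/q})$. Summing the $\tau_j$ gives $T_k=o(kT_k^{1/q})$, that is, $T_k^{1/q}=o(k^{1/(q-1)})$. In case (iii) the right side is $O(\log T_k)$. Then $T_k=O(k\log T_k)$, so $\log T_k=O(\log k)$. ∎

### 4.2. Proofs of Theorems 3.5 and 3.6 for the global search algorithm

Write $\Delta=f(X_{\tau(x)})-f(x)$ for the change over a run from $x$. A nonempty set of states is *closed* if the chain cannot leave it. The next lemma does not use irreducibility.

**Lemma 4.3.** *Fix $\lambda$.*

*(i) As $x\to\infty$, $\mathbb E_x^\lambda\big[\Delta/\tau(x)-[\overline v(\lambda)]_+\big]_+\to0$. Also $\limsup_nf(X_n)/n\le[\overline v(\lambda)]_+$ almost surely.*

*(ii) If $0<a<\underline v(\lambda)$, then $\mathbb P^\lambda_x(\Delta\ge a\tau(x))\to1$ as $x\to\infty$.*

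*(iii) If the chain has no finite closed set, then $\liminf_nf(X_n)/n\ge\underline v(\lambda)$ almost surely. In particular, an irreducible chain with $\underline v(\lambda)>0$ is transient.*

*Proof.* For (i), apply Lemma 4.2(i) with $a=[\overline v(\lambda)]_++\epsilon$, use Lemma 4.1(i) and (ii), and let $\epsilon\downarrow0$.

For (ii), choose $\epsilon$, $\sigma$ and $\kappa$ with $\psi_\sigma(\cdot,\lambda)\ge a+2\epsilon$ on $\{f\ge\kappa\}$. The probability of $\{K\le\sqrt{f(x)}\}$ tends to one. For large $x$, Lemma 4.2(ii) shows that on this event
$$f(X_n)\ge f(x)+(a+\epsilon)n-\sqrt{f(x)}-\sigma\mu\qquad\text{for all }n.$$
This proves (ii). It also shows that $\mathbb P_x^\lambda(\liminf_nf(X_n)/n\ge a)\to1$.

For (iii) we may assume $\underline v(\lambda)>0$. If a state is visited infinitely often, then almost surely so is every state accessible from it. A chain with no finite closed set is therefore almost surely unbounded. Apply the strong Markov property at the first passage above a level $w$. Then let $w\to\infty$ and $a\uparrow\underline v(\lambda)$. ∎

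In the global search, $Y$ is a Markov chain. Upward proposals are always accepted. By (1.1), the drop $Q_k=[f(Y_k)-f(Y_{k+1})]_+$ satisfies
$$\mathbb P(Q_k>u\mid\mathcal F_k)\le e^{-\eta u}.\tag{4.4}$$
Put $\ell=\log(1+f)$ and
$$J(x)=\int\mathbb E_x^\lambda\log\Big(1+\frac{[\Delta]_+}{1+f(x)}\Big)\,\pi(d\lambda).$$

**Proposition 4.4.** *In place of Assumption 2.1, suppose only that $\mathbb E^\lambda_x|f(X_1)-f(x)|\le\mu$ for all $x$ and $\lambda$. Then almost surely $\limsup_k\ell(Y_k)/k\le\limsup_{x\to\infty}J(x)$. If $Y$ has no finite closed set, then also $\liminf_k\ell(Y_k)/k\ge\liminf_{x\to\infty}J(x)$.*

*Proof.* Condition on $Y_k=x$. The positive part of $\ell(Y_{k+1})-\ell(x)$ is $\log(1+[\Delta]_+/(1+f(x)))$, which has mean $J(x)$. For every $\lambda$,
$$\frac{\mathbb E_x^\lambda[\Delta]_+}{1+f(x)}\le\frac{\mu\tau(x)}{1+f(x)}\le\mu(c+d+1).\tag{4.5}$$
So the positive part exceeds $u$ with probability at most $\mu(c+d+1)/(e^u-1)$.

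The negative part equals $\log(1+Q_k/(1+f(Y_{k+1})))$. It is at most $Q_k$, and at most $2Q_k/f(x)$ when $Q_k\le f(x)/2$. By (4.4), it has an exponential tail and its mean tends to zero as $x\to\infty$.

Thus the chain $Y$ satisfies Assumption 2.1 with $\ell$ in place of $f$, and its one-step drift is $J(x)+o(1)$. Apply the almost sure statements of Lemma 4.3(i) and (iii) to $(Y,\ell)$. ∎

*Proof of Theorem 3.5.* We have $\tau(x)/(1+f(x))\to c$. By Lemma 4.3, the integrand in $J(x)$ has upper limit at most $\log(1+c[\overline v]_+)$ and lower limit at least $\log(1+c[\underline v]_+)$. It is uniformly bounded by (4.5), so Fatou's lemma applies in both directions.

The lower bound in the theorem is trivial unless $\mathcal L$ is unstable. By Proposition 4.4, it remains to show that $Y$ then has no finite closed set.

Suppose $\mathcal C$ were one. Every proposal is accepted with positive probability. So for almost every $\lambda$ we have $P_\lambda^{\tau(x)}(x,\mathcal C)=1$ for all $x\in\mathcal C$. Each such chain, started in $\mathcal C$, visits $\mathcal C$ infinitely often. This contradicts Lemma 4.3(iii) on the set $\{\underline v>0\}$. ∎

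*Proof of Theorem 3.6.* Put $U_k=T_k/\tau_k$ and $A_k=\tau_k/\tau_{k+1}$. By Theorem 3.5, $f(Y_k)\to\infty$, so $f(Y_k)/T_k\sim1/(cU_k)$. The identity $U_{k+1}=A_k(U_k+1)$ is a perpetuity recursion, as in [18]. Iterating it gives
$$U_k=\sum_{n=1}^m\prod_{i=1}^nA_{k-i}+U_{k-m}\prod_{i=1}^mA_{k-i}.\tag{4.6}$$

Fix $0<a<\operatorname{ess\,sup}\underline v$ and $a'>\operatorname{ess\,inf}[\overline v]_+$. The difference $\tau_{k+1}-\tau_k$ is within one of $c([\Delta]_+-Q_k)$. By Lemma 4.3 and Fatou's lemma, there are $w,p>0$ such that on $\{f(Y_k)\ge w\}$,
$$\mathbb P\Big(A_k\le\frac1{1+ca}\,\Big|\,\mathcal F_k\Big)\ge p,\qquad\mathbb P\Big(A_k\ge\frac1{1+ca'}\,\Big|\,\mathcal F_k\Big)\ge p.\tag{4.7}$$

Call iteration $k+1$ *fast* if the first event in (4.7) occurs or $f(Y_k)<w$. Call it *slow* if the second event occurs or $f(Y_k)<w$. Given $\mathcal F_k$, the next $m$ iterations are all fast with probability at least $p^m$, and likewise all slow. The alternative $f(Y_k)<w$ occurs only finitely often.

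(ii) By Lévy's conditional Borel–Cantelli lemma, strings of $m$ slow iterations occur infinitely often. By (4.6), $\limsup_kU_k\ge\sum_{n=1}^m(1+ca')^{-n}$. Letting $m\to\infty$ gives $\limsup_kU_k\ge1/(ca')$. Hence $\liminf_kf(Y_k)/T_k\le a'$.

(i) We have $[A_k-1]_+\le(cQ_k+1)/\tau_{k+1}$. Splitting at $Q_k=f(Y_k)/2$ and using (4.4), the conditional mean of this bound tends to zero as $Y_k\to\infty$. Together with (4.7), and after increasing $w$, this gives $\mathbb E[A_k\mid\mathcal F_k]\le\theta<1$ on $\{f(Y_k)\ge w\}$. By induction, for $k\ge j$,
$$\mathbb E\big[U_k\mathbf 1\{f(Y_i)\ge w\text{ for }j\le i<k\}\mid\mathcal F_j\big]\le U_j+\frac1{1-\theta}.$$
The probability that $f(Y_i)\ge w$ for all $i\ge j$ tends to one as $j\to\infty$. Hence $(U_k)$ is tight, and so is $T_k/(1+f(Y_k))$. By Fatou's lemma, $\liminf_kU_k<\infty$ almost surely.

Fix integers $B$ and $m$. Apply Lévy's lemma along each residue class modulo $m$. On the event that $U_k\le B$ infinitely often, infinitely many of these times are followed by $m$ fast iterations. On that event, (4.6) gives
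$$\liminf_kU_k\le\frac1{ca}+\frac{B}{(1+ca)^m}.$$
Let $m\to\infty$ and take the union over $B$. It follows that $\limsup_kf(Y_k)/T_k\ge a$.

(iii) Let $\gamma_{k+1}$ be the proposal of iteration $k+1$. Lemma 4.3, (4.4) and $f(Y_k)\to\infty$ show that $A_k-(1+cv(\gamma_{k+1}))^{-1}\to0$ in probability. For fixed $m$, the vector $(A_{k-1},\dots,A_{k-m})$ therefore converges in law to a vector of independent copies of $(1+cv(\gamma_1))^{-1}$.

This variable has mean less than one, so the series in the theorem converges almost surely. By tightness of $(U_k)$, the last term of (4.6) vanishes in probability as $k\to\infty$ and then $m\to\infty$. Thus $U_k$ converges in law to that series. ∎

### 4.3. Proof of Theorem 3.7 for the local search algorithm

Since $\mathcal L$ is finite, there are $\delta,\kappa>0$ and integers $\sigma_\lambda$ such that each parameter is of one of two kinds. It is *rising* if $\psi_{\sigma_\lambda}(\cdot,\lambda)\ge\delta$ on $\{f\ge\kappa\}$, and *falling* if $\psi_{\sigma_\lambda}(\cdot,\lambda)\le-\delta$ there. Form the joined sequence with $g_\lambda$ built from $\sigma_\lambda$, and use $\sigma=\max_\lambda\sigma_\lambda$ in $\zeta$ and $C$. Let
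$$E_k=\{\Lambda_k\text{ is rising and }f(Y_k)\ge f(Y_{k-1})+\delta\tau_{k-1}/2\}.$$

**Lemma 4.5.** *There is $w$ such that, from any $(x,\lambda)$ with $f(x)\ge w$ and $\lambda$ rising, all the events $E_k$ occur with probability at least $1/2$.*

*Proof.* Put $\Gamma=2+(1+4/\delta)/c$, and choose $\epsilon>0$ with $\epsilon(1+2\Gamma)\le\min\{\delta/4,1/(4c)\}$. For large $w$, the event $\{K\le\epsilon f(x)\}$ has probability at least $3/4$. Work on this event, and suppose that $E_1,\dots,E_k$ hold, where $k\ge0$. Then
$$f(Y_k)\ge f(x)+\delta T_k/2,\qquad f(Y_k)\ge w(1+c\delta/2)^k.$$
The first inequality gives $2T_{k+1}+f(x)\le\Gamma\tau_k$. Since $|N_t|\le\epsilon(t+f(x))$, we obtain, for large $w$,
$$\Omega(2T_{k+1})\le2\epsilon\Gamma\tau_k\le f(Y_k)-C.$$

Apply Lemma 4.2 to the two runs of iteration $k+1$, with $w$ large. A rising run ends at level at least $f(Y_k)+\delta\tau_k/2$, and a falling run ends at level at most $f(Y_k)$. The current parameter is rising. So $E_{k+1}$ holds unless the uniform variable used for the acceptance decision is at most
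$$e^{-\eta\delta\tau_k/2}\le\exp\big(-\eta\delta cw(1+c\delta/2)^k/2\big).$$
These deterministic bounds sum to at most $1/4$ when $w$ is large. ∎

*Proof of Theorem 3.7.* Let $E$ be the event that $E_k$ holds for all large $k$. Both conclusions hold on $E$. Let $h(x,\lambda)$ be its probability from $(x,\lambda)$. Since $E$ is shift invariant, Lévy's zero-one law gives $h(Y_k,\Lambda_k)\to\mathbf 1_E$ almost surely.

The function $h$ is positive everywhere. Indeed, each neighbor is proposed and accepted with positive probability, so the search can reach a rising parameter $\lambda'$. It can then propose and accept $\lambda'$ any finite number of times. In this way it can follow any finite path of $X^{(\lambda')}$ observed at the times prescribed by $\tau$. This chain is transient by Lemma 4.3(iii), so some such path reaches $\{f\ge w\}$, where Lemma 4.5 applies.

Thus $h$ is bounded away from zero on finite sets, and $h\ge1/2$ at high states with a rising parameter. Almost surely on $E^c$, therefore, $f(Y_k)\to\infty$ and $\Lambda_k$ is eventually falling.

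We rule this out. If $\Lambda_1$ is falling, then $Y_1$ is the endpoint of a falling run. Take $\epsilon=\delta/2$ and argue as for (4.2). By Lemma 4.1(i), there is $w'$ such that, whenever $f(x)\ge w'$,
$$\mathbb E_{x,\lambda}[f(Y_1);\Lambda_1\text{ falling}]\le(1-\beta)f(x)+\mathbb E\Omega(2\tau(x))+C\le f(x).$$
So for each $j$ the process
$$f(Y_k)\mathbf 1\{f(Y_{i-1})\ge w'\text{ and }\Lambda_i\text{ is falling for all }j<i\le k\},\qquad k\ge j,$$
is a nonnegative supermartingale. It almost surely has a finite limit, and hence $\mathbb P(E^c)=0$. ∎

### 4.4. Proof of Theorem 3.8 for the pool search algorithm

(i) Let $0<a<\operatorname{ess\,sup}V$. Almost surely, some copy $i_0$ has $\liminf_nH_n^{i_0}/n>a$. For that copy there is a finite $B$ with $H^{i_0}_n+B\ge a(n+1)$ for all $n$. Choose $s$ with $m(s)\ge i_0$ and $b(s)\ge B$.

From step $s$ on, the index of copy $i_0$ is at least $a$, and so is the index of the selected copy. Consider a copy selected at least once during steps $s,\dots,t$. Looking at its last selection, and using that $H^i$ and $b$ are nondecreasing, we get $H^i_{n_i}\ge an_i-b(t)$ at time $t$. The remaining copies have received fewer than $s$ steps in total. Therefore
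$$F_t\ge a(t-s)-m(t)b(t),$$
which proves (i).

(ii) For any selection rule, $F_t\le at+\sum_{i\le m(t)}M_a^i$, where the $M_a^i$ are independent copies of $M_a$. Since $t_{m(t)}\le t$, it suffices to show that $\sum_{i\le m}M_a^i=o(t_m)$.

If $\mathbb EM_a<\infty$, this follows from the strong law and $t_m/m\to\infty$. Otherwise it follows from Feller's theorem [7]: for independent copies of a nonnegative variable $M$ with infinite mean, if $t_m/m$ is nondecreasing and $\sum_m\mathbb P(M\ge t_m)<\infty$, then the $m$th partial sum is $o(t_m)$ almost surely.

(iii) The first claim is Lemma 4.3(iii). For the second, put $\epsilon=(a-[v_{\mathcal L}]_+)/3$. Lemma 4.2(i), with drift bound $a-2\epsilon$, gives
$$M_a\le f(x_0)+C+\sup_n(\Omega(n)-\epsilon n),$$
with constants independent of the parameter. By Lemma 4.1(iii), $\mathbb P(M_a\ge u)=O(u^{1-q})$. This is summable along $u=2^{i-1}$. ∎

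### 4.5. Proofs of Propositions 3.9 and 3.10

*Proof of Proposition 3.9.* Part (i) follows from the polynomial bound in Theorem 3.4(ii) and the exponential growth in Theorems 3.5 and 3.7.

For (ii), the joined sequence satisfies $|D_t|\le\sigma\phi$. Apply Lemma 4.1(iv) with $\epsilon=\delta/2$, allowing the starting point $r\ge0$ a failure probability of $\alpha/((r+1)(r+2))$. With probability at least $1-\alpha$,
$$\Omega(t)\le\frac{\sigma^2\phi^2}\delta\log\frac{2(t+1)(t+2)}\alpha\qquad\text{for all }t.$$
On this event, (4.3) gives $f(Y_k)\le u_k$ for all $k$. If $\mathcal L$ is unstable, then $\limsup_kf(Y_k)/T_k>0$ by Theorem 3.6(i) or Theorem 3.7, whereas $u_k=O(\log T_k)$. ∎

*Proof of Proposition 3.10.* We use a diagonal argument of the kind familiar from the theory of discernibility [5]. We construct increasing sequences of thresholds $\kappa_j$ and stages $k_j$.

Given $\kappa_1,\dots,\kappa_{j-1}$, let $\mathcal M_j$ be the family with threshold $\kappa_i$ on $(2^{-i},2^{1-i}]$ for $i<j$, and threshold $\infty$ on $(0,2^{1-j}]$. Choose $k_j$ so that, under $\mathcal M_j$, verdict $k_j$ is "unstable" with probability at least $1-2^{-j}$. Then choose $\kappa_j$ so that, with probability at least $1-2^{-j}$, every transition simulated before that verdict starts below $\kappa_j$.

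Now take the family with threshold $\kappa_i$ on $(2^{-i},2^{1-i}]$ for every $i$. All its chains are positive recurrent. Its transitions agree with those of $\mathcal M_j$ from states below $\kappa_j$. So verdict $k_j$ is "unstable" with probability at least $1-2^{1-j}$. The Borel–Cantelli lemma completes the proof. ∎

## 5. Examples

### 5.1. A single server queue

We revisit the illustration in [13, Section 3.2]. In each slot a job arrives with probability $\lambda$. Then, if the queue is nonempty, a job departs with probability $1/2$. Take $f(x)=x$ and $\pi$ uniform on $[0,0.6]$.

For $\lambda\ge0.55$ the drift is at least $0.05$ at every state, so this set is unstable in the sense of [13]. It is regular, with $v(\lambda)=[\lambda-1/2]_+$ and $v_{\mathcal L}=0.1$. By Theorems 3.4 and 3.6, the global search almost surely has
$$\liminf_kf(Y_k)/T_k=0,\qquad\limsup_kf(Y_k)/T_k=0.1.$$
This is a counterexample to (1.3). For $c=1/2$, the exponent in (1.4) is $\frac1{0.6}\int_0^{0.1}\log(1+u/2)\,du\approx0.0041$. The pool search with $t_i=2^{i-1}$ has $F_t/t\to0.1$.

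### 5.2. A queue with batch arrivals

Let $X_{n+1}=[X_n-1]_++B_{n+1}$ and $f(x)=x$, with a single parameter. The batches are independent copies of an integer variable $B\ge0$ with $\mathbb EB<1$ and $\mathbb P(B\ge2)>0$. The family is uniformly stable, with $\xi=B+1$. Run the global search, and number the batches in the order in which they are simulated.

Suppose $\mathbb EB^q=\infty$ for some $q>1$. For $T_k<t\le T_{k+1}$ we have $B_t\le f(Y_{k+1})+\tau_k$, because $Y_{k+1}$ is at least as high as the proposed state. So $f(Y_k)=O(T_k^{1/q})$ would force $B_t=O(t^{1/q})$, which has probability zero by Borel–Cantelli. For this queue, therefore, $f(Y_k)=o(T_k^{1/q})$ holds if and only if $\mathbb EB^q<\infty$.

The logarithm in Theorem 3.4(iii) is also attained. For small $\theta>0$, there are almost surely infinitely many $t$ such that $B_s\ge2$ throughout $[t,t+\theta\log t]$. If $f(Y_k)=o(\log k)$, the iterations meeting such an interval have length $o(\log t)$. Each iteration contained in it raises $f$ by at least its length. The level then reaches $(\theta-o(1))\log t$ at some $k\le t+\theta\log t$, a contradiction. Hence $\limsup_kf(Y_k)/\log k>0$ almost surely.

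### 5.3. A chain with rare doublings

Let the chain move from $0$ to $1$. From $x\ge1$, let it move to $2x$ with probability $1/(4x)$ and to $x-1$ otherwise. With $f(x)=x$, the drift is at most $-1/2$ for $x\ge1$, and the mean absolute increment is at most $5/4$. Assumption 2.1 fails.

Run the global search with $c=1/4$. For large $x$ we have $x/4\le\tau(x)\le0.3x$. A run then contains a doubling with probability at least $1-e^{-1/16}$, and in that case it ends at or above $2x-3\tau(x)\ge1.1x$. So $\liminf_xJ(x)>0$.

The search can move upward from every state, so Proposition 4.4 gives exponential growth. This also excludes $f(Y_k)/T_k\to0$, which would imply $\log T_k=o(k)$. Thus both statistics signal instability for this positive recurrent chain.

### 5.4. An asymmetric Rybko–Stolyar network

Two Poisson streams of rate one enter a network with two stations [16]. The first visits the left station as class 1 and then the right station as class 2. The second visits the right station as class 3 and then the left station as class 4. Service times are exponential with means $m_1,\dots,m_4$, and classes 2 and 4 have preemptive priority. We uniformize at rate $r$, start empty, and let $f$ be the total population.

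Classes 2 and 4 are never present together, since each blocks the class that feeds the other. This is the virtual station phenomenon [2, 4]. Consequently $m_2(x_1+x_2)+m_4(x_3+x_4)$ has bounded increments and drift at least $(m_2+m_4-1)/r$. If $m_2+m_4>1$, the population grows linearly.

Suppose also that $m_4<1/2$. From states with many class 4 jobs, $f$ has drift $(2-1/m_4)/r<0$ over any fixed horizon, so $\underline v<0$. Both inequalities hold in a neighborhood of the subcritical point $(0.1,0.7,0.1,0.4)$. With this $f$, such a neighborhood satisfies neither definition in [13]. Theorem 3.8(i) nevertheless gives $\liminf_tF_t/t>0$, and the algorithm does not need to know the weights.

### 5.5. Recurrence and transience

Consider any family of irreducible chains, with no function $f$ and no condition on increments. Let $L_n$ count the visits to the initial state $x_0$ during times $0,\dots,n$. Run the pool search with $t_i=2^{i-1}$ and the score $Z_n=n/L_n$, so that $F_t\le t$.

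If the transient parameters have positive measure, then $L_n\equiv1$ with positive probability. Theorem 3.8(i) gives $F_t/t\to1$.

Suppose instead that the return time $\Theta$ to $x_0$ satisfies $\int\mathbb E^\lambda_{x_0}[\log\Theta]\,\pi(d\lambda)<\infty$. For $a>0$, the variable $M_a$ is at most the sum of the first $\lceil1/a\rceil$ excursion lengths. So $\mathbb E\log(1+M_a)<\infty$, which gives (3.1). Hence $F_t/t\to0$.

The rule $F_t>t/2$ therefore separates these two cases with finitely many errors. The second case includes some null recurrent chains, such as the reflected simple random walk.

## 6. Concluding remarks

The annealing searches of [13] work with increments dominated by an integrable variable. Under the original assumptions, the level of the global search is at most logarithmic in the number of iterations for stable sets, and exponential for unstable ones. The ratio of level to time is less suitable as an almost sure criterion, since its lower limit vanishes on mixed parameter sets. The pool search avoids this defect and applies to non-Markov simulators, at the price of storing a slowly growing number of runs.

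Two questions remain. Our results do not classify the annealing search on sets that are neither weakly stable nor unstable. Apart from the error bound in Proposition 3.9(ii), they are also asymptotic, and we have not determined the optimal time to detection when the drift and the measure of the unstable set are both unknown.

## Appendix A. Lemmas

*Proof of Lemma 4.1.* We start with (iv). Put $\theta=2\epsilon/\Phi^2$. By Hoeffding's lemma, each of the two processes
$$\exp\big(\pm\theta(N_s-N_r)-\theta\epsilon(s-r)\big),\qquad s\ge r,$$
is a supermartingale. The maximal inequality for nonnegative supermartingales gives (iv).

For the other parts, we first construct independent dominating variables. Let $\Psi_t$ be the conditional distribution function of $|D_t|$ given $\mathcal G_{t-1}$. Let $(\omega_t)$ be independent uniform variables, independent of the process. The variable
$$\omega'_t=\Psi_t(|D_t|-)+\omega_t\big(\Psi_t(|D_t|)-\Psi_t(|D_t|-)\big)$$
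is uniform conditionally on the past, and $|D_t|=\Psi_t^{-1}(\omega'_t)$ almost surely. Applying the quantile function of $\zeta$ to $\omega'_t$ gives independent copies $\zeta_t$ of $\zeta$ with $|D_t|\le\zeta_t$.

Choose $\Phi>0$ with $\mathbb E[\zeta;\zeta>\Phi]\le\epsilon/4$. Let $N'$ be the martingale formed from $D_t\mathbf 1\{|D_t|\le\Phi\}$. Put
$$G_r=\sup_{s\ge r}\big(|N'_s-N'_r|-\epsilon(s-r)/4\big),\qquad S_t=\sum_{j\le t}\big(\zeta_j\mathbf 1\{\zeta_j>\Phi\}-\epsilon/2\big).$$
By (iv), $\mathbb P(G_r>u)\le2e^{-\epsilon u/(2\Phi^2)}$. The discarded part of $D_t$ is at most $\zeta_t\mathbf 1\{\zeta_t>\Phi\}$ in absolute value, and its conditional mean is at most $\epsilon/4$ in absolute value. Hence
$$|N_s-N_r|-\epsilon(s-r)\le G_r+S_s-S_r.\tag{A.1}$$
The random walk $S$ has negative mean, so $\sup_tS_t<\infty$ almost surely. The bound $K\le G_0+\sup_tS_t$ now proves the first claim of (i).

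Let $0=l_0<l_1<\cdots$ be the strict descending ladder epochs of $S$. The lengths $\nu_i=l_{i+1}-l_i$ are independent and identically distributed. Suppose $r\le s$ and $l_i\le s<l_{i+1}$. Then $i\le s$ and $S_r>S_{l_{i+1}}$. The steps of $S$ are at least $-\epsilon/2$, so $S_s-S_r\le\epsilon\nu_i/2$. By (A.1),
$$\Omega(t)\le\max_{0\le r\le t}G_r+\frac\epsilon2\max_{0\le i\le t}\nu_i.\tag{A.2}$$
The first maximum is $O(\log t)$, both in mean and almost surely.

For the second maximum we use [9, Theorem 3.3.1]: if a random walk has negative mean and the positive part of its step has a finite moment of order $q\ge1$, then so does its first passage time below zero. Thus $\mathbb E\nu_0<\infty$, which gives $\mathbb E\max_{i\le t}\nu_i=o(t)$ and completes (i).

If $\mathbb E\zeta^q<\infty$, then $\mathbb E\nu_0^q<\infty$, and Borel–Cantelli gives $\max_{i\le t}\nu_i=o(t^{1/q})$. If $\zeta$ has an exponential moment, then $\mathbb P(\nu_0>n)\le\mathbb P(S_n\ge0)$ decays exponentially, so the maximum is $O(\log t)$. This proves (ii).

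Finally, by (A.2), the probability in (iii) is at most
$$\sum_{r\ge0}\mathbb P(2G_r>u+\epsilon r)+\sum_{i\ge0}\mathbb P(\epsilon\nu_i>u+\epsilon i).$$
The first sum decays exponentially in $u$. The second is $O(u^{1-q})$ by Markov's inequality. ∎
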